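\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\ff}{\mathbf f}
\newcommand{\bH}{\mathbf H}
\newcommand{\st}{\mathsf t}
\newcommand{\sd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The relaxed SMP with state- and law-dependent impulses]
{The Relaxed Stochastic Maximum Principle for Mean-field Singular
Controls with State- and Law-dependent Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a relaxed maximum principle for mean-field singular control
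problems in which both the direction and the cost of an impulse depend on
the state and on its law. The impulse vector fields need not commute, and
the action set is any compact set. The coefficients are bounded and
continuous, with bounded continuous first derivatives; second derivatives
are required when the diffusion is controlled. The singular condition holds
along the whole path of a jump, whether it is made by a single particle or
by the population. The fuel spent on nonlinear impulses is assumed to have
all moments and, if their vector fields expand distances, an exponential
moment whose critical exponent we show to be sharp. Under this assumption
the relaxation has the same value as the problem with bounded rates. With
finite fuel the assumption is automatic and an optimal control exists.
\end{abstract}
\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability
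space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, and write $\cL$ for
the law of a random variable. We study the system
\begin{equation}\label{sde}
\begin{split}
dX_t={}&b(t,X_t,\cL(X_t),u_t)\,dt+\sigma(t,X_t,\cL(X_t),u_t)\,dW_t\\
&+G(t,X_t,\cL(X_t))\,d\eta_t,\qquad X_0=x_0\in\R^n .
\end{split}
\end{equation}
Here $u$ takes values in a compact set $U$, and $\eta$ has $m$
nondecreasing components. One thinks of $X$ as a typical member of a large
population, on which the effect of an intervention depends on its own
position and on the positions of the others. The cost to be minimized is
\begin{equation}\label{cost}
\begin{split}
J=\E\Big[&\int_0^T f(t,X_t,\cL(X_t),u_t)\,dt
+\int_0^T\varphi(t,X_t,\cL(X_t))\cdot d\eta_t\\
&+h(X_T,\cL(X_T))\Big].
\end{split}
\end{equation}

The maximum principle for singular controls goes back to Cadenillas and
Haussmann \cite{CH}, and its relaxed form to Bahlali, Djehiche and Mezerdi
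\cite{BDM}. Our starting point is the mean-field version of Zhang \cite{Z},
in which the law enters through its mean, $\sigma$ is uncontrolled, and $G$
and $\varphi$ are functions of time alone. The first two restrictions are
now well understood. Peng's principle \cite{P} was extended to mean-field
systems in \cite{BDL,BLM}, to relaxed controls in \cite{BMM}, and to common
noise in \cite{SS}. Singular mean-field versions with constraints and with
regime switching are given in \cite{BWY} and \cite{GK}; in these the
impulse is still additive.

This paper removes the third restriction. When $G$ or $\varphi$ depends on
$(x,\mu)$, the size of a jump no longer determines its effect. The order in
which the components of $\eta$ are used matters, and so does the order in
which the particles move. Hu, {\O}ksendal and Sulem \cite{HOS} obtain
maximum principles with state-dependent singular coefficients that are
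frozen during a jump, which is in general not the limit of fast continuous
controls. In deterministic control one resolves a jump by stretching time
\cite{R,BR}. Dufour and Miller \cite{DM} used this device for a stochastic
maximum principle, and Pogodaev and Staritsyn \cite{PS} for a deterministic
population driven by one common control.

The closest work on the model is that of Denkert and Horst \cite{DH1}.
They showed that mean-field control requires two time changes, one for the
law and one for each path. For $G=G(t)$ and a nonlinear jump cost they
derived a dynamic programming principle and a quasi-variational
inequality. In \cite{DH2} they treat games with state-dependent jump
dynamics. We borrow their two-layer parametrization. To our knowledge no
maximum principle has been available for it, even when only the jump cost is
nonlinear.

We work with bounded coefficients, of class $C^1$ if $\sigma$ is
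uncontrolled ($j=1$) and of class $C^2$ otherwise ($j=2$), in the sense of
Section 2. Let $V$ be the fuel spent on those impulses whose direction or
cost depends on $(x,\mu)$, and let $\lambda\ge0$ be a one-sided Lipschitz
constant of the columns of $G$. A control is called admissible if its total
fuel is integrable, $V$ has all moments, and $\E e^{kj\lambda V}<\infty$
for some $k>1$. We prove the following.
\begin{enumerate}
\item Admissible relaxed controls give the same value as strict controls
with bounded rates. With finite fuel this value is attained
(Theorem \ref{T1}).
\item Every optimal admissible control satisfies a maximum principle, of
Peng's type when $j=2$, whose singular condition also holds inside the
jumps (Theorems \ref{T2} and \ref{T3}). The adjoint equations are proved to
be well posed.
\item The exponent $j\lambda$ cannot be lowered (Example \ref{E2}).
\end{enumerate}
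In the setting of \cite{Z} one has $V=0$. We then recover the main theorem
of that paper, for coefficients continuous in time, with a first moment of
$\eta$ in place of a second (Corollary \ref{C1} and Remark \ref{R1}).

Two points in the proof deserve mention. First, each particle has its own
clock, so the mean-field term in the adjoint equation is not an expectation
at a fixed time. It is the density of an occupation measure in the clock of
the population. Second, we vary the diffusion by means of an independent
noise. Symmetry in this noise replaces the estimates on the mean of the
first variation that are needed in \cite{BDL,BLM}.

Section 2 lists the assumptions. Section 3 constructs the relaxed problem
and proves Theorem \ref{T1}. Section 4 contains the necessary conditions.

\section{Notations and Statement of the Problem}

Fix $T>0$, a nonempty compact subset $U$ of a Euclidean space, and a fuel
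bound $F\in(0,\infty]$. On $\R^m$ the symbol $|\cdot|$ is the $\ell^1$
norm; elsewhere it is the Euclidean or Hilbert--Schmidt norm. A star
denotes transposition, and $P[y]=y\cdot Py$. We write $\|\cdot\|_k$ for the
norm of $L^k(\Omega)$, and $L^{k+}=\bigcup_{k'>k}L^{k'}$. The product of an
element of $L^{k+}$ and a variable with all moments is again in $L^{k+}$;
we use this without comment. Filtrations satisfy the usual conditions.

Let $\mathcal P_1$ be the space of laws on $\R^n$ with a first moment,
with the Wasserstein distance $W_1$. The functions $b,\sigma,f$ of
$(t,x,\mu,a)\in[0,T]\times\R^n\times\mathcal P_1\times U$ take values in
$\R^n$, $\R^{n\times d}$, $\R$. The functions $G,\varphi$ of $(t,x,\mu)$
take values in $\R^{n\times m}$, $\R^m$, and $h(x,\mu)$ is real. Let $\psi$
be any scalar component of these six functions.
\begin{enumerate}
\item[\textbf{(H1)}] $\psi$ is bounded and continuous. It is
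differentiable in $x$ and has a linear functional derivative
$\frac{\delta\psi}{\delta\mu}(t,x,\mu,a;y)$ that is differentiable in $y$.
The functions $\psi_x$ and $\psi_\mu:=\nabla_y\frac{\delta\psi}{\delta\mu}$
are bounded and jointly continuous.
\item[\textbf{(H2)}] $\psi_{xx}$ and $\psi_{\mu y}:=\partial_y\psi_\mu$
exist and are bounded and jointly continuous.
\end{enumerate}
\emph{Throughout, {\rm(H1)} holds, and either $j=1$ and $\sigma$ does not
depend on $a$, or $j=2$ and {\rm(H2)} holds.}

If $Y$ and $Y+\Delta$ have laws $\mu$ and $\mu'$, and
$\mu^\rho=(1-\rho)\mu+\rho\mu'$, the definition of the linear derivative
gives
\begin{equation}\label{lin}
\psi(\mu')-\psi(\mu)=\int_0^1\!\!\int_0^1
\E\big[\psi_\mu(\mu^\rho;Y+\rho'\Delta)\cdot\Delta\big]\,d\rho'\,d\rho .
\end{equation}
In particular $\psi$ is Lipschitz in $(x,\mu)$. We fix $\lambda\ge0$ such
that the columns $G_i$ of $G$ satisfy
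\[
y\cdot\partial_xG_i(t,x,\mu)\,y\le\lambda|y|^2
\qquad\text{for all }i,t,x,\mu,y .
\]
Let $I$ be the set of indices $i$ for which $(G_i,\varphi_i)$ depends on
$(x,\mu)$, and put $V=\sum_{i\in I}\eta^i$.

A \emph{regular control} is a pair $(u,\eta)$, progressive for the
filtration of $W$, such that $u$ is $U$-valued, $\eta_t=\int_0^tv_{t'}dt'$
with $v$ bounded and $\R_+^m$-valued, and $|\eta_T|\le F$. For such a pair
\eqref{sde} has a unique strong solution. Let $J_*$ be the infimum of
\eqref{cost} over regular controls.

\section{Relaxed Singular Optimal Control Problem}

\subsection{Relaxed controls model}

Besides the physical time $t$ we use, as in \cite{DH1}, a population time
$s\in[0,1]$ and a particle time $\theta\ge0$.

\begin{definition}\label{D1}
A \emph{relaxed singular control} consists of a continuous nondecreasing
surjection $\st:[0,1]\to[0,T]$, a continuous flow
$\mu:[0,1]\to\mathcal P_1$, and a filtered probability space carrying
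continuous adapted processes $S,\eta,X$ and a progressive process $q$ of
probability measures on $U$, all indexed by $\theta$. Put
\[
\tau_\theta=\st(S_\theta),\qquad\Theta_s=\inf\{\theta\ge0:S_\theta\ge s\}.
\]
We require:
\begin{enumerate}
\item $S$ and the components of $\eta$ are nondecreasing and start at $0$;
moreover $S_\infty=1$, $|\eta_\infty|\le F$ and $\E|\eta_\infty|<\infty$;
\item for each $s$, $\int_0^\infty\one_{\{S_\theta=s\}}\,d|\eta_\theta|=0$
a.s.;
\item the process
\[
M=X-x_0-\int_0^\cdot\!\!\int_Ub(\tau,X,\mu_S,a)\,q(da)\,d\tau
-\int_0^\cdot G(\tau,X,\mu_S)\,d\eta
\]
is a martingale starting at $0$, with
$d\langle M\rangle=\int_U\sigma\sigma^*(\tau,X,\mu_S,a)\,q(da)\,d\tau$;
\item $\mu_s=\cL(X_{\Theta_s})$ for all $s\in[0,1]$.
\end{enumerate}
Its cost is
\[
J=\E\Big[\int_0^\infty\!\!\int_Uf(\tau,X,\mu_S,a)\,q(da)\,d\tau
+\int_0^\infty\varphi(\tau,X,\mu_S)\cdot d\eta+h(X_\infty,\mu_1)\Big].
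\]
The control is \emph{admissible} if
\begin{equation}\label{M}
V_\infty\in L^k\ \text{ for all }k<\infty,\qquad
e^{j\lambda V_\infty}\in L^{1+}.
\end{equation}
It is \emph{optimal} if it is admissible and minimizes $J$ among admissible
controls.
\end{definition}

On a flat piece of $\st$ the population jumps. On a flat piece of $S$ a
single particle jumps while the law stands still. By (2), the maps
$s\mapsto\eta_{\Theta_s}$ and $s\mapsto X_{\Theta_s}$ are a.s.\ continuous
at each fixed $s$, and $(\eta,X)_{\Theta_1}=(\eta,X)_\infty$. Note that
$\Theta_s=0$ for $s\le0$ and $\Theta_s=\infty$ for $s>1$. A solution of
\eqref{sde} with continuous $\eta$ satisfying (1) is the special case
$\st(s)=Ts$, $S_\theta=(\theta/T)\wedge1$, $q=\delta_u$. Condition
\eqref{M} is automatic if $F<\infty$ or $I=\emptyset$.

The next example shows that both kinds of flat piece are needed.

\begin{example}\label{E1}
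Let $n=m=T=F=1$, $x_0=0$, $b=\sigma=f=h=0$ and $G=1$, so that
$X=\eta\in[0,1]$. Let $\bar\mu$ be the mean of $\mu$ and take
\[
\varphi=t-2-(x-\bar\mu)^2\qquad\text{for }x,\bar\mu\in[0,1],
\]
with a smooth bounded extension. Since $\varphi\le-1$, spending any unused
fuel at time $T$ lowers the cost. So we may assume $\eta_\infty=1$.

Let $c(x)$ be the value of $\bar\mu_S$ when the particle passes $x$. This
is a random nondecreasing function. Since $\bar\mu_s=\E\eta_{\Theta_s}$, we
have $\E\int_0^1g(c(x))\,dx=\int_0^1g(x)\,dx$ for continuous $g$.
Chebyshev's inequality $\int_0^1xc\,dx\ge\frac12\int_0^1c\,dx$ now gives
\[
J=\E\int\tau\,d\eta-\frac83+2\,\E\int_0^1x\,c(x)\,dx\ge-\frac{13}6 .
\]
Equality holds exactly when all the fuel is spent at $t=0$ and $c$ is
a.s.\ constant on $(0,1)$. It is attained by taking $\st(s)=(2s-1)^+$, an
$\mathcal F_0$-measurable uniform variable $\xi$ on $[0,1]$, and letting
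the particle cross $[0,1]$ while $S=\xi/2$. Thus the whole population
jumps at $t=0$, one particle after another. A simultaneous jump at $t=0$
costs $-2$.
\end{example}

We represent $q$ by a field $u_\theta(r)$, $r\in[0,1]$, and use a
cylindrical Wiener process $B$ on $\mathsf H=L^2([0,1];\R^d)$. This is a
form of the martingale measure representation of \cite{EM}. Operators from
$\mathsf H$ to $\R^n$ are identified with elements of
$L^2([0,1];\R^{n\times d})$, with scalar product
$\langle\cdot,\cdot\rangle$. The coordinates of $B$ in an orthonormal basis
are denoted by $B^l$.

Suppose that $\st$ is Lipschitz, $dS=\alpha\,d\theta$ and
$d\eta=\beta\,d\theta$. Then $\dot\tau=\dot\st(S)\alpha$, and we set
\begin{equation}\label{bold}
\begin{aligned}
\bb(\theta,x,\mu)&=\dot\tau_\theta\int_0^1b(\tau_\theta,x,\mu,u_\theta(r))\,dr
+G(\tau_\theta,x,\mu)\beta_\theta,\\
\ff(\theta,x,\mu)&=\dot\tau_\theta\int_0^1f(\tau_\theta,x,\mu,u_\theta(r))\,dr
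+\varphi(\tau_\theta,x,\mu)\cdot\beta_\theta,\\
\bs(\theta,x,\mu)(r)&=\sqrt{\dot\tau_\theta}\;\sigma(\tau_\theta,x,\mu,u_\theta(r)).
\end{aligned}
\end{equation}

\begin{lemma}[Normal form]\label{L1}
After a change of clocks and an enlargement of the probability space, which
affect neither $J$ nor $\eta_\infty$, every relaxed singular control has
the following properties.
\begin{enumerate}
\item[(i)] $\st$ and $s\mapsto\E|\eta_{\Theta_s}|$ are Lipschitz with
constant $1+T+\E|\eta_\infty|$.
\item[(ii)] $dS=\alpha\,d\theta$ and $d\eta=\beta\,d\theta$, where
$\alpha+|\beta|=\one_{\{\theta<\zeta\}}$ and $\zeta=1+|\eta_\infty|$.
\item[(iii)] $q_\theta$ is the image of Lebesgue measure under a
progressive $U$-valued field $u_\theta(\cdot)$, and
\begin{equation}\label{state}
dX_\theta=\bb(\theta,X_\theta,\mu_{S_\theta})\,d\theta
+\bs(\theta,X_\theta,\mu_{S_\theta})\,dB_\theta,\qquad X_0=x_0 .
\end{equation}
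\end{enumerate}
\end{lemma}

\begin{proof}
By (2), the function
$c(s)=(s+\st(s)+\E|\eta_{\Theta_s}|)/(1+T+\E|\eta_\infty|)$ is a
homeomorphism of $[0,1]$. Replacing $(\st,\mu,S)$ by
$(\st\circ c^{-1},\mu\circ c^{-1},c(S))$ gives (i).

Next change time by the right-continuous inverse of $S+|\eta|$. The
processes $S,\eta,M$ are constant wherever $S+|\eta|$ is. Hence they remain
continuous and (1)--(4) are preserved. This gives (ii).

Finally, there is a Borel map $(q,r)\mapsto\mathsf u(q,r)\in U$ under which
Lebesgue measure has image $q$. Put $u_\theta=\mathsf u(q_\theta,\cdot)$.
Then $d\langle M\rangle=\bs\bs^*d\theta$. With an independent cylindrical
Wiener process $B^0$ and the pseudo-inverse $\bs^\dagger$, define
$dB=\bs^\dagger dM+(\mathrm{Id}-\bs^\dagger\bs)\,dB^0$. L\'evy's theorem
shows that $B$ is a cylindrical Wiener process, and $\bs\,dB=dM$.
\end{proof}

\subsection{Estimates for the state equation}

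In this subsection $(\alpha,\beta)$ are any bounded nonnegative progressive
rates whose integrals $(S,\eta)$ satisfy (1), (2) and \eqref{M}. Put
$\gamma=\alpha+\dot V$, so that
$\int_0^{\Theta_s}\gamma\,d\theta=s+V_{\Theta_s}$ for $s\in[0,1]$. By (2),
\eqref{M} and dominated convergence, for every $k<\infty$,
\begin{equation}\label{mod}
\varpi_k(\delta):=\sup_{0\le s\le s'\le(s+\delta)\wedge1}
\Big\|\int_{\Theta_s}^{\Theta_{s'}}\gamma\,d\theta\Big\|_k
\longrightarrow0\qquad(\delta\to0).
\end{equation}
The coefficients \eqref{bold} have the following structure, for some
constant $L$.
\begin{enumerate}
\item[\textbf{(S)}] $|\bb|\le L(\alpha+|\beta|)$ and
$|\bs|\le L\sqrt\alpha$. The functions $\bb$ and $\bs$ are Lipschitz in
$(x,\mu)$ with constants $L\gamma$ and $L\sqrt\alpha$. Finally,
\[
(x-x')\cdot\big(\bb(\theta,x,\mu)-\bb(\theta,x',\mu)\big)
\le(L\alpha+\lambda\dot V)|x-x'|^2 .
\]
\end{enumerate}

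\begin{lemma}\label{L2}
Let $\kappa\in\{\lambda,j\lambda\}$ and $w=e^{-\kappa V}$. Let
$dY=R\,d\theta+\Sigma\,dB$ in a Euclidean space, where
\[
Y\cdot R\le(L\alpha+\kappa\dot V)|Y|^2+|Y|\,\mathsf e,\qquad
|\Sigma|\le L\sqrt\alpha\,|Y|+\mathsf g,\qquad\mathsf e,\mathsf g\ge0 .
\]
\begin{enumerate}
\item[(a)] For $k\ge2$ and every stopping time $\vartheta\le\infty$,
\[
\Big\|\sup_{\theta\le\vartheta}w|Y|\Big\|_k\le C_{k,L}\Big(\|Y_0\|_k
+\Big\|\int_0^\vartheta w\mathsf e\,d\theta
+\Big(\int_0^\vartheta w^2\mathsf g^2d\theta\Big)^{1/2}\Big\|_k\Big).
\]
\item[(b)] Suppose that $Y_0=0$, $\mathsf e=L\gamma\,\sd(S)+\mathsf e^0$
and $\mathsf g=L\sqrt\alpha\,\sd(S)+\mathsf g^0$, where $\sd\ge0$ is a
bounded Borel function on $[0,1]$. Put
\[
\mathcal E_k=\Big\|\int_0^\infty w\mathsf e^0d\theta
+\Big(\int_0^\infty(w\mathsf g^0)^2d\theta\Big)^{1/2}\Big\|_k .
\]
For every large $k$ there are constants $\Lambda,C$, depending only on
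$k,L,\kappa$ and the rates, such that
\begin{equation}\label{contr}
\sup_se^{-\Lambda s}\,\E|Y_{\Theta_s}|
\le\tfrac12\sup_se^{-\Lambda s}\sd(s)+C\mathcal E_k .
\end{equation}
If also $\sd(s)\le c+\E|Y_{\Theta_s}|$ for all $s$, then
\begin{equation}\label{closed}
\sup_s\sd(s)+\big\|\sup_\theta w|Y|\big\|_k\le C(c+\mathcal E_k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\hat Y=wY$ the terms containing $\dot V$ cancel in It\^o's
formula, and
\[
|\hat Y_\theta|^2\le|Y_0|^2+\int_0^\theta\big(C\alpha|\hat Y|^2
+2|\hat Y|w\mathsf e+2w^2\mathsf g^2\big)d\theta'
+2\int_0^\theta\hat Y\cdot w\Sigma\,dB .
\]
After localization, let
$y(s)=\E\sup_{\theta\le\vartheta\wedge\Theta_s}|\hat Y_\theta|^k$ for
$s\in[0,2]$. A change of variables gives
\[
\int_0^{\vartheta\wedge\Theta_s}\alpha|\hat Y|^2d\theta
\le\int_0^s|\hat Y_{\vartheta\wedge\Theta_{s'}}|^2ds' .
\]
The Burkholder--Davis--Gundy (BDG) and Young inequalities therefore give
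$y(s)\le Cc_0^k+C\int_0^sy(s')\,ds'$, where $c_0$ is the bracket on the
right side of (a). Gronwall's lemma proves (a).

(b) By \eqref{M} and H\"older's inequality, for large $k$ we have
$\E|Y_{\Theta_s}|\le C\|\sup_{\theta\le\Theta_s}w|Y|\|_k$. Apply (a) with
$\vartheta=\Theta_s$, and split the integral of $\gamma\,\sd(S)$ at
$\Theta_{s-\delta}$. The terms containing $\sd$ are at most
\[
Ce^{\Lambda s}\Big(\varpi_k(\delta)+e^{-\Lambda\delta}\varpi_k(1)
+\Lambda^{-1/2}\Big)\sup_{s'}e^{-\Lambda s'}\sd(s').
\]
Choosing $\delta$ small and then $\Lambda$ large gives \eqref{contr}. Under
the last assumption, \eqref{contr} bounds $\sup\sd$. Then (a) with
$\vartheta=\infty$ gives \eqref{closed}.
\end{proof}

\begin{lemma}\label{L3}
For any progressive coefficients satisfying {\rm(S)}, equation
\eqref{state} together with $\mu_s=\cL(X_{\Theta_s})$ has a unique solution
with $\mu\in C([0,1];\mathcal P_1)$.
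\end{lemma}

\begin{proof}
For a given flow $\mu$, equation \eqref{state} is a Lipschitz SDE. Its
solution $X^\mu$ has an integrable supremum. By (2), the flow
$s\mapsto\cL(X^\mu_{\Theta_s})$ is continuous. Apply \eqref{contr} to
$X^\mu-X^{\mu'}$, with $\kappa=\lambda$, $\sd(s)=W_1(\mu_s,\mu'_s)$ and
$\mathcal E_k=0$. It shows that
$\mu\mapsto(\cL(X^\mu_{\Theta_s}))_s$ is a contraction.
\end{proof}

\subsection{Approximation by regular controls and existence}

We use the following chattering theorem for problems without a singular
part. It is stated in \cite[Theorem 2.4]{La}; see \cite[Section 3]{DPT} for
a complete proof in greater generality.

\smallskip
\noindent\textbf{Chattering theorem.}
\emph{Consider a McKean--Vlasov control problem with a compact Euclidean
action set and a deterministic initial state. Assume that the drift, the
diffusion and the costs are bounded and continuous, and that the drift and
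diffusion are uniformly Lipschitz in $(x,\mu)$. Then the infimum over
measure-valued controls, defined by the martingale problem, equals the
infimum over strict controls progressive for the Brownian filtration.}

\begin{theorem}\label{T1}
The infimum of $J$ over admissible relaxed singular controls equals $J_*$.
If $F<\infty$, it is attained.
\end{theorem}

\begin{proof}
Regular controls are admissible. For the first assertion it is thus enough
to show that $J\ge J_*$ for a given admissible control in normal form.

\emph{Step 1: slowing down the jumps.} For $\eps\in(0,1)$ keep $u$ and $B$,
and set
\begin{gather*}
\alpha^\eps=(1-\eps)\alpha+\eps^2\one_{\{\theta<1/\eps\}},\qquad
\beta^\eps=(1-\eps)\beta\one_{\{\theta<1/\eps\}},\\
\st^\eps(s)=(1-\eps)\st(s)+\eps Ts .
\end{gather*}
Lemma \ref{L3} gives a control with state $X^\eps$, flow $\mu^\eps$ and
cost $J^\eps$. We claim that $J^\eps\to J$.

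We have $|S^\eps-S|\le\eps$ and
$\int|\alpha^\eps-\alpha|\,d\theta\le2\eps$. For any continuous $g$,
\[
\int|\dot\st-g|(S^\eps)\,\alpha^\eps d\theta
=\int|\dot\st-g|(S)\,\alpha\,d\theta=\int_0^1|\dot\st-g|\,ds .
\]
Approximating $\dot\st$ by such $g$, we find that
$\int|\dot\tau^\eps-\dot\tau|\,d\theta\to0$ uniformly on $\Omega$. The same
then holds for $\sup|\tau^\eps-\tau|$ and for
$\int(\sqrt{\dot\tau^\eps}-\sqrt{\dot\tau})^2d\theta$.

Let $Y=X^\eps-X$. If $|s-s'|\le\eps$, both $\Theta^\eps_{s'}$ and
$\Theta_s$ lie in $[\Theta_{s-2\eps},\Theta_{s+2\eps}]$. On this interval
$S^\eps$ increases by at most $6\eps$, and by Lemma \ref{L1}(i) the
expected increase of $|\eta^\eps|$ is at most $C\eps$. Hence
$\E|X^\eps_{\Theta^\eps_{s'}}-X^\eps_{\Theta_s}|\le C\sqrt\eps$, and
\[
W_1(\mu^\eps_{S^\eps_\theta},\mu_{S_\theta})\le\sd(S_\theta),\qquad
\sd(s):=\E|Y_{\Theta_s}|+C\sqrt\eps .
\]

Let $\bb^\circ$ be the drift with the original rates $\dot\tau,\beta$ but
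with time argument $\tau^\eps$. The drift of $Y$ is
\begin{multline*}
(\bb^\eps-\bb^\circ)(X^\eps,\mu^\eps_{S^\eps})
+\big[\bb^\circ(X^\eps,\mu^\eps_{S^\eps})-\bb^\circ(X,\mu_S)\big]\\
+(\bb^\circ-\bb)(X,\mu_S).
\end{multline*}
The middle term is controlled by (S). The first is at most
$C(|\dot\tau^\eps-\dot\tau|+|\beta^\eps-\beta|)$. The last is bounded and
tends to zero pointwise. The diffusion splits in the same way. So, for
fixed $\bar\theta<\infty$, Lemma \ref{L2}(b) applies to
$Y_{\cdot\wedge\bar\theta}$ with $\kappa=\lambda$ and $\mathcal E_k\to0$.

Since the coefficients are bounded,
\[
\E\sup_{\theta\ge\bar\theta}|Y_\theta-Y_{\bar\theta}|
\le C\big(\E(\zeta-\bar\theta)^++\eps\big)^{1/2}=:c .
\]
Thus $\sd(s)\le c+C\sqrt\eps+\E|Y_{\Theta_s\wedge\bar\theta}|$, and
\eqref{closed} holds with a constant independent of $\eps$ and
$\bar\theta$. Let $\eps\to0$ and then $\bar\theta\to\infty$. We obtain
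$\sup\sd\to0$ and $\sup|Y|\to0$ in probability. The costs are bounded and
$\E\zeta<\infty$, so $J^\eps\to J$.

\emph{Step 2: return to physical time.} The map $\st^\eps$ is a bijection,
and $|\beta^\eps|\le\dot\tau^\eps/(\eps^3T)$. Changing time by the inverse
of $\tau^\eps$ gives a measure-valued control for \eqref{sde} with
$d\eta=v\,dt$. Its actions $(a,v)$ lie in the compact set
$U\times\{v\in\R^m_+:|v|\le(\eps^3T)^{-1}\}$, and its cost is $J^\eps$. If
$F=\infty$, the chattering theorem gives $J^\eps\ge J_*$.

If $F<\infty$, choose a Lipschitz function $\chi:\R\to[0,1]$ equal to $1$
up to $(1-\eps)F$ and to $0$ from $F$ on. Add a state $y$ with
$dy=\chi(y)|v|\,dt$, $y_0=0$, and replace $v$ by $\chi(y)v$ in the dynamics
and the cost. Our control is unaffected, since it uses at most $(1-\eps)F$.
Every strict control of the modified problem defines a regular control.
The chattering theorem again gives $J^\eps\ge J_*$. Therefore $J\ge J_*$.

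\emph{Step 3: existence.} We use the compactification method of
\cite{ENJ}. Let $F<\infty$, and take a minimizing sequence in normal form,
indexed by $N$. All processes are constant after $1+F$. The maps $\st^N$
are equi-Lipschitz, the laws $\mu^N_s$ have bounded second moments, and
$W_1(\mu^N_s,\mu^N_{s'})\le C|s-s'|^{1/2}$. Along a subsequence,
$\st^N\to\st$ and $\mu^N\to\mu$ uniformly.

The characteristics in \eqref{state} are uniformly bounded. Hence the laws
of $(X^N,S^N,\eta^N,q^N_\theta(da)\,d\tau^N_\theta)$ are tight, for uniform
convergence of paths and weak convergence of measures on $[0,1+F]\times U$.
By Skorokhod's theorem we may assume a.s.\ convergence. The limit measure
has first marginal $d\tau$, where $\tau=\st(S)$ is Lipschitz. It can be
written $q_\theta(da)\,d\tau_\theta$ with $q$ progressive for the
filtration generated by the limit.

In all the integrals of Definition \ref{D1} the integrands converge
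uniformly, and the integrators converge weakly to measures without atoms
in $\theta$. Since all moments of $\sup|X^N|$ are bounded, the martingale
identities in (3) and the cost pass to the limit. So do (1) and the
relations
\begin{gather*}
\E\int g(S^N)\,d|\eta^N|\le C\int_0^1g\,ds,\\
\E\int g'(S^N,X^N)\,dS^N=\int_0^1\!\!\int g'(s,x)\,\mu^N_s(dx)\,ds,
\end{gather*}
for bounded continuous $g\ge0$ and $g'$. The first yields (2). The second
yields (4) for a.e.\ $s$, and then for all $s$ by continuity. The limit is
an optimal control.
\end{proof}

\section{Necessary Optimality Conditions for Relaxed Singular Controls}

In this section we fix an admissible control in normal form. Omitted
arguments are $(\theta,X_\theta,\mu_{S_\theta})$, or $(X_\zeta,\mu_1)$ in
the case of $h$. Integrals in $\theta$ without limits are over $[0,\zeta]$.
Note that $\Theta_1=\zeta$ a.s.

\subsection{Adjoint equations}

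For processes $p$ and $z$ with values in $\R^n$ and
$L^2([0,1];\R^{n\times d})$, define the Hamiltonian
\[
\bH(\theta,x,\mu)=p_\theta\cdot\bb(\theta,x,\mu)
+\langle z_\theta,\bs(\theta,x,\mu)\rangle+\ff(\theta,x,\mu).
\]
Its derivatives in {\rm(H1)}, and in {\rm(H2)} when $j=2$, are bounded by a
constant times
\[
\mathsf w_\theta=\gamma_\theta(1+|p_\theta|)+\sqrt{\alpha_\theta}\,|z_\theta| .
\]
When $\E\int\mathsf w\,d\theta<\infty$, we define $\Gamma$ and $\Gamma^h$
by
\begin{equation}\label{Gam}
\Gamma(s,y)\,ds=\E\int\one_{\{S_\theta\in ds\}}\bH_\mu(\theta;y)\,d\theta,
\qquad\Gamma^h(y)=\E\,h_\mu(X_\zeta,\mu_1;y).
\end{equation}
More precisely, the image under $S$ of the finite measure
$\one_{\{\theta<\zeta\}}d\mathbb P\,d\theta$ has a bounded density, by
Lemma \ref{L1}. We take $\Gamma$ to be this density times the conditional
expectation of $\bH_\mu(\theta;\cdot)$ given $S=s$, computed as a Bochner
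integral in $C^{j-1}$ of each closed ball. Then
$\bar\Gamma(s)=\sup_y|\Gamma(s,y)|$ is integrable, and for bounded Borel
maps $y,\chi:[0,1]\to\R^n$,
\begin{equation}\label{occ}
\int_0^1\Gamma(s,y(s))\cdot\chi(s)\,ds
=\E\int\bH_\mu(\theta;y(S_\theta))\cdot\chi(S_\theta)\,d\theta .
\end{equation}
If $j=2$, the same statements hold for $\Gamma_y$ and $\bH_{\mu y}$.

The first adjoint equation is
\begin{equation}\label{ad1}
\begin{cases}
dp=-\big[\bH_x+\alpha\,\Gamma(S,X)\big]d\theta+z\,dB+dN,\\
p_\zeta=h_x+\Gamma^h(X_\zeta).
\end{cases}
\end{equation}
Let $A=\bb_x$, and let $D_l$ be the Jacobian in $x$ of the coefficient of
$dB^l$ in \eqref{state}. For $j=2$ the second adjoint equation, in
symmetric matrices, is
\begin{equation}\label{ad2}
\begin{cases}
dP=-\Big[A^*P+PA+\sum_l\big(D_l^*PD_l+D_l^*Q_l+Q_lD_l\big)\\
\qquad\qquad+\bH_{xx}+\alpha\,\Gamma_y(S,X)\Big]d\theta+\sum_lQ_l\,dB^l+dN',\\
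P_\zeta=h_{xx}+\Gamma^h_y(X_\zeta).
\end{cases}
\end{equation}
For $j=1$ we put $P=0$. In these equations $p,P$ are c\`adl\`ag and
adapted, $z,Q$ are progressive, and $N,N'$ are local martingales that start
at $0$ and have zero bracket with every $B^l$. Solutions are stopped at
$\zeta$. We say that $(p,z)$ is \emph{of class $\kappa$} if
\[
[p,z]_\kappa:=\sup_\theta e^{\kappa V_\theta}|p_\theta|
+\Big(\int e^{2\kappa V}|z|^2d\theta\Big)^{1/2}\in L^{1+}.
\]

\begin{lemma}\label{L4}
Let $\kappa\in\{\lambda,j\lambda\}$. Let $\mathsf A$ and $\mathsf D_l$ be
progressive operators on a Euclidean space with
\[
|\mathsf A|\le L\gamma,\qquad
y\cdot\mathsf Ay\le(L\alpha+\kappa\dot V)|y|^2,\qquad
\sum_l|\mathsf D_l|^2\le L\alpha .
\]
Let $\xi$ be $\mathcal F_\zeta$-measurable and $g$ progressive, with
\[
\Xi=e^{\kappa V_\zeta}|\xi|+\int e^{\kappa V}|g|\,d\theta\in L^{k'},
\qquad k'>1 .
\]
Then the equation
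\[
dp=-\Big(\mathsf A^*p+\sum_l\mathsf D_l^*z_l+g\Big)d\theta+z\,dB+dN,
\qquad p_\zeta=\xi,
\]
has a unique solution of class $\kappa$. For $1<k<k'$ it satisfies
$\|[p,z]_\kappa\|_k\le C\|\Xi\|_{k'}$.
\end{lemma}

\begin{proof}
Let $d\Phi=\mathsf A\Phi\,d\theta+\sum_l\mathsf D_l\Phi\,dB^l$ with
$\Phi_0=\mathrm{Id}$. This process is invertible. Lemma \ref{L2}(a),
started at time $\theta$ on an arbitrary event of $\mathcal F_\theta$,
shows that every $\mathcal F_\theta$-conditional moment of
\[
\sup_{\theta'\ge\theta}e^{-\kappa(V_{\theta'}-V_\theta)}
|\Phi_{\theta'}\Phi_\theta^{-1}|
\]
is bounded by a constant. Define a c\`adl\`ag process $p$ by
\[
\Phi_\theta^*p_\theta=\E\Big[\Phi_\zeta^*\xi
+\int_{\theta\wedge\zeta}^\zeta\Phi^*g\,d\theta'\Bigm|\mathcal F_\theta\Big].
\]
It is a special semimartingale, and we decompose its local martingale part
as $\int z\,dB+N$. By the product rule, the equation is equivalent to
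$\Phi^*p+\int_0^\cdot\Phi^*g\,d\theta$ being a local martingale. So $p$ is
a solution. For any solution of class $\kappa$ this local martingale has an
integrable supremum, which proves uniqueness.

The conditional H\"older inequality gives
$e^{\kappa V_\theta}|p_\theta|\le C\E[\Xi^k\mid\mathcal F_\theta]^{1/k}$.
Put $\hat p=e^{\kappa V}p$ and $\hat z=e^{\kappa V}z$. By Doob's
inequality, $\|\sup|\hat p|\|_{k'}\le C\|\Xi\|_{k'}$.

The equation for $\hat p$ shows that, on $[\Theta_s,\Theta_{s+\delta}]$,
the increments of its local martingale part are at most
\[
C(1+V_\zeta)\sup|\hat p|+\Xi
+C\sqrt\delta\,\Big(\int_{\Theta_s}^{\Theta_{s+\delta}}|\hat z|^2d\theta\Big)^{1/2}.
\]
The same bound holds after stopping. Stop so that the last integral is
bounded, and apply the BDG inequality in $L^k$. For small $\delta$ the last
term is absorbed. Removing the stopping and summing over finitely many
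intervals gives the bound for $z$.
\end{proof}

\begin{lemma}\label{L5}
Equation \eqref{ad1}, with $\Gamma$ given by \eqref{Gam}, has a unique
solution of class $\lambda$, and
\begin{equation}\label{Pi}
\Pi:=\int e^{j\lambda V}\mathsf w\,d\theta\in L^{1+}.
\end{equation}
If $j=2$, equation \eqref{ad2} has a unique solution of class $2\lambda$.
\end{lemma}

\begin{proof}
Choose $j<k<k'$ with $(1+V_\zeta)e^{\lambda V_\zeta}\in L^{k'}$. Consider
the Banach space of Borel functions $\Gamma(s,y)$ that are continuous in
$y$ and satisfy $\int_0^1\bar\Gamma\,ds<\infty$, modulo null sets of $s$.
For such $\Gamma$, Lemma \ref{L4} solves \eqref{ad1}, with
$g=\ff_x+\alpha\Gamma(S,X)$ and $[p,z]_\lambda\in L^k$. Formula \eqref{Gam}
then returns a new element of the space. This defines an affine map. Its
fixed points correspond to the solutions of class $\lambda$.

Let $\mathcal K$ be the linear part of this map. It is obtained from the
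solution $(p^0,z^0)$ with $\xi=0$ and $g=\alpha\Gamma(S,X)$. After
$\Theta_s$ this solution is unchanged if $g$ is replaced by
$g\one_{\{\theta\ge\Theta_s\}}$. Let $k^*$ be the exponent conjugate to
$k$. Lemma \ref{L4} and H\"older's inequality give, for $s\le s'$,
\[
\int_s^{s'}\overline{\mathcal K\Gamma}
\le C\,\E\int_{\Theta_s}^{\Theta_{s'}}
\big(\gamma|p^0|+\sqrt\alpha\,|z^0|\big)d\theta
\le C\big(\varpi_{k^*}(s'-s)+\sqrt{s'-s}\big)\int_s^1\bar\Gamma .
\]
Use the equivalent norm $\sup_se^{-\Lambda(1-s)}\int_s^1\bar\Gamma$, and
split $[s,1]$ at $(s+\delta)\wedge1$. The norm of $\mathcal K$ is then at
most $C(\varpi_{k^*}(\delta)+\sqrt\delta+e^{-\Lambda\delta})$. By
\eqref{mod} this can be made less than $1$, so there is a unique fixed
point.

Next,
\[
\Pi\le C(1+V_\zeta)\,e^{(j-1)\lambda V_\zeta}
\big(e^{\lambda V_\zeta}+[p,z]_\lambda\big),
\]
and both terms in the last bracket are in $L^{j+}$. This proves
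\eqref{Pi}.

For \eqref{ad2}, apply Lemma \ref{L4} on symmetric matrices with
$\kappa=2\lambda$,
\[
\mathsf AY=AY+YA^*+\sum_lD_lYD_l^*,\qquad\mathsf D_lY=D_lY+YD_l^* .
\]
The data satisfy $\Xi\le C(e^{2\lambda V_\zeta}+\Pi)\in L^{1+}$.
\end{proof}

\subsection{The maximum principle in integral form}

A \emph{competitor} is a pair $(u',\beta')$ of the following kind. The
field $u'$ is progressive and $U$-valued. The process $\beta'$ is bounded,
progressive and $\R_+^m$-valued. It vanishes from $\zeta$ on, agrees with
$\beta$ after some deterministic time, and satisfies
$\int|\beta'|\,d\theta\le F$. Replacing $(u,\beta)$ by $(u',\beta')$ in
\eqref{bold} gives $\bb',\bs',\ff'$ and $\bH'$. We write
$\delta\bb=\bb'-\bb$, and similarly for the other functions.

\begin{theorem}[\textbf{Relaxed maximum principle in integral form}]\label{T2}
Take an optimal relaxed singular control in normal form, with the adjoint
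processes of Lemma \ref{L5}. For every competitor,
\begin{equation}\label{int}
\E\int\Big(\delta\bH+\tfrac12\langle\delta\bs,P\,\delta\bs\rangle\Big)d\theta\ge0 .
\end{equation}
\end{theorem}

We first construct the perturbation. Put $\bb^\eps=\bb+\eps\,\delta\bb$,
and define $\bs^\eps$ and $\ff^\eps$ in the same way. On a product
extension carrying an independent copy $B'$ of $B$, solve
\begin{equation}\label{pert}
\begin{split}
dX^\pm={}&\bb^\eps(\theta,X^\pm,\mu^\eps_S)\,d\theta
+\bs^\eps(\theta,X^\pm,\mu^\eps_S)\,dB\\
&\pm\sqrt{\eps(1-\eps)}\;\delta\bs(\theta,X^\pm,\mu^\eps_S)\,dB',
\qquad\mu^\eps_s=\cL(X^\pm_{\Theta_s}),
\end{split}
\end{equation}
with $X^\pm_0=x_0$. Lemma \ref{L3} applies with the rates
$(\alpha,\beta^\eps)$, where $\beta^\eps=\beta+\eps(\beta'-\beta)$. Indeed,
(2) holds because $|\beta^\eps|\le C(\alpha+|\beta|)$, and \eqref{M} holds
because $\int|\beta'-\beta|\,d\theta\le C$. The process $X^-$ is obtained
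from $X^+$ by changing the sign of $B'$, so the two have the same flow. If
$j=1$, then $\delta\bs=0$ and $X^+=X^-$.

Let $q'$ be the image of Lebesgue measure under $u'$. The identity
\[
\bs^\eps(\bs^\eps)^*+\eps(1-\eps)\,\delta\bs\,\delta\bs^*
=(1-\eps)\bs\bs^*+\eps\,\bs'(\bs')^*
\]
shows that $X^+$ is the state of an admissible control. This control has
the same $\st$ and $S$, the measure $(1-\eps)q+\eps q'$ and the rate
$\beta^\eps$. We denote its cost by $J^\eps$. Put
\[
\Delta^\pm=X^\pm-X,\qquad\Delta=\Delta^+,\qquad
\bar\Delta=\tfrac12(\Delta^++\Delta^-),\qquad\pi=\alpha+|\beta'-\beta| .
\]
Then $|\delta\bb|+|\delta\ff|\le C\pi$ and $\int\pi\,d\theta\le C$.

\begin{lemma}\label{L6}
For every $k<\infty$,
\begin{equation}\label{est}
\big\|\sup e^{-\lambda V}|\Delta^\pm|\big\|_k\le C_k\,\eps^{1/j},\qquad
\big\|\sup e^{-j\lambda V}|\bar\Delta|\big\|_k\le C_k\,\eps .
\end{equation}
Let $\psi$ be a component of a coefficient, fix $(t,s,a)$, and let
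$x^\eps\to x$. Then
\begin{multline}\label{law}
\psi(t,x^\eps,\mu^\eps_s,a)-\psi(t,x^\eps,\mu_s,a)\\
=\E\Big[\psi_\mu(X_{\Theta_s})\cdot\Delta_{\Theta_s}
+\tfrac{j-1}2\,\psi_{\mu y}(X_{\Theta_s})[\Delta_{\Theta_s}]\Big]+o(\eps),
\end{multline}
where the derivatives are taken at $(t,x,\mu_s,a)$. The left side and the
expectation are $O(\eps)$, uniformly in $t,s,a,x,x^\eps$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L2}(b) to $\Delta^\pm$, with the unperturbed rates and the
noise $(B,B')$. Take $\kappa=\lambda$ and
\[
\sd(s)=W_1(\mu^\eps_s,\mu_s),\qquad\mathsf e^0=C\eps\pi,\qquad
\mathsf g^0=C(j-1)\sqrt{\eps\alpha} .
\]
This gives the first bound in \eqref{est}, and the second one if $j=1$. By
\eqref{M}, $\sup|\Delta|^j/\eps$ is bounded in $L^{k_0}$ for some $k_0>1$.
For $j=1$, \eqref{law} now follows from \eqref{lin}, the continuity of
$\psi_\mu$ and uniform integrability.

Let $j=2$. By symmetry in $B'$, for every bounded Borel $\chi$,
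\begin{equation}\label{sym}
\E[\chi(X_{\Theta_s})\cdot\Delta_{\Theta_s}]
=\E[\chi(X_{\Theta_s})\cdot\bar\Delta_{\Theta_s}] .
\end{equation}
Expand $\psi_\mu$ in $y$ in \eqref{lin}, and use \eqref{sym}. The left side
of \eqref{law} becomes
\begin{equation}\label{tay}
\int_0^1\E\Big[\psi_\mu(x^\eps,\mu^\rho;X)\cdot\bar\Delta
+\int_0^1(1-\rho')\,\psi_{\mu y}(x^\eps,\mu^\rho;X+\rho'\Delta)[\Delta]\,d\rho'\Big]d\rho .
\end{equation}
Here the processes are evaluated at $\Theta_s$, and
$\mu^\rho=(1-\rho)\mu_s+\rho\mu^\eps_s$. This expression is at most
$C\sd(s)$ in absolute value, where we now set
$\sd(s)=\E|\bar\Delta_{\Theta_s}|+\eps$.

Average the two equations \eqref{pert}, subtract \eqref{state}, and expand
in $x$. With $\mathsf r=|\Delta^+|^2+|\Delta^-|^2$, the drift of
$\bar\Delta$ is
\[
A\bar\Delta+O\big(\gamma(\mathsf r+\sd(S))+\eps\pi\big).
\]
Its $B$-integrand is
$(D_l\bar\Delta)_l+O(\sqrt\alpha\,(\mathsf r+\sd(S)))$. Its $B'$-integrand
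is $O(\sqrt{\eps\alpha\mathsf r})$, because the two signs cancel at $X$.
The first bound in \eqref{est} shows that Lemma \ref{L2}(b) applies with
$\kappa=2\lambda$, $c=\eps$ and $\mathcal E_k\le C_k\eps$. This proves the
second bound in \eqref{est}, and also $\sup\sd\le C\eps$.

Thus $\sup|\bar\Delta|/\eps$ and $\sup|\Delta|^2/\eps$ are uniformly
integrable. We may therefore replace $(x^\eps,\mu^\rho,X+\rho'\Delta)$ by
$(x,\mu_s,X)$ in \eqref{tay}, with an error $o(\eps)$. A second use of
\eqref{sym} gives \eqref{law} and the uniform bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\eps\to0$ along the sequence $2^{-i}$. By \eqref{est},
$\sup|\Delta|\to0$ a.s. A superscript $+$ on a coefficient means that it is
evaluated at $(X^+,\mu^\eps_S)$. All adjoint processes have zero bracket
with $B'$, by independence.

\emph{Step 1: first-order duality.} Apply It\^o's formula to
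$p\cdot\Delta$. By \eqref{Pi} and \eqref{est}, this product has an
integrable supremum and its drift has integrable variation. Its local
martingale part therefore has mean zero. We obtain the exact identity
\begin{equation}\label{dual}
\begin{split}
J^\eps-J={}&\E\big[h^+-h-p_\zeta\cdot\Delta_\zeta\big]
+\eps\,\E\int\delta\bH^+d\theta\\
&+\E\int\big[\bH^+-\bH-(\bH_x+\alpha\Gamma(S,X))\cdot\Delta\big]d\theta .
\end{split}
\end{equation}
By dominated convergence,
$\E\int\delta\bH^+d\theta\to\E\int\delta\bH\,d\theta$. Write
\[
\bH^+-\bH=\big[\bH(\theta,X^+,\mu_S)-\bH\big]
+\big[\bH^+-\bH(\theta,X^+,\mu_S)\big].
\]

The first bracket equals
$\bH_x\cdot\Delta+\frac{j-1}2\bH_{xx}[\Delta]$ up to an error
$\varrho_\eps\mathsf w|\Delta|^j$. Here $\varrho_\eps$ is a random variable
that is uniformly bounded and tends to $0$ a.s., since the derivatives are
uniformly continuous on compact sets. The integrated error is at most
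\[
\E\big[\varrho_\eps\Pi\,(\sup e^{-\lambda V}|\Delta|)^j\big]=o(\eps),
\]
by \eqref{Pi}, \eqref{est} and H\"older's inequality.

To the second bracket apply \eqref{law}, with $s=S_\theta$ and
$x^\eps=X^+_\theta$. The remainder divided by $\eps$ tends to zero a.e.\
and is dominated by $C\mathsf w$. For the main term use Fubini's theorem
and \eqref{occ}, with $y(s)$ and $\chi(s)$ given by an independent copy of
$(X_{\Theta_s},\Delta_{\Theta_s})$. Then change variables from $s$ to
$\theta$. The integral of the second bracket is thus
\[
\E\int\alpha\Big(\Gamma(S,X)\cdot\Delta
+\tfrac{j-1}2\,\Gamma_y(S,X)[\Delta]\Big)d\theta+o(\eps).
\]

The term $h^+-h$ is expanded in the same way, with $\Gamma^h$ in place of
$\Gamma$. All terms linear in $\Delta$ cancel in \eqref{dual}, and
\begin{equation}\label{exp}
J^\eps-J=\eps\,\E\int\delta\bH\,d\theta+\tfrac{j-1}2\,\mathcal Q+o(\eps),
\end{equation}
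where, for $j=2$,
\[
\mathcal Q=\E\Big[P_\zeta[\Delta_\zeta]
+\int\big(\bH_{xx}+\alpha\Gamma_y(S,X)\big)[\Delta]\,d\theta\Big].
\]
Since $J^\eps\ge J$, this proves the theorem for $j=1$.

\emph{Step 2: second-order duality.} Let $j=2$, and write
\[
d\Delta=(A\Delta+\mathsf e)\,d\theta
+\sum_l(D_l\Delta+\mathsf g_l)\,dB^l+\mathsf g'\,dB' .
\]
The Taylor remainders in $x$ are of order $|\Delta|(1\wedge|\Delta|)$, and
by Lemma \ref{L6} the change of law contributes $O(\eps)$. Together with
\eqref{est}, this gives random variables $o_\eps$, tending to $0$ in every
$L^k$, such that
\[
|\mathsf e|\le\sqrt\eps\,o_\eps e^{\lambda V}(\gamma+\pi),\qquad
|\mathsf g|+|\mathsf g'-\sqrt\eps\,\delta\bs|
\le\sqrt\eps\,o_\eps e^{\lambda V}\sqrt\alpha .
\]
It\^o's formula for $P[\Delta]$ and equation \eqref{ad2} give
\[
\mathcal Q=\E\int\Big(\langle\mathsf g',P\mathsf g'\rangle
+2\Delta\cdot P\mathsf e
+\sum_l\mathsf g_l\cdot\big(2PD_l\Delta+P\mathsf g_l+2Q_l\Delta\big)\Big)d\theta .
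\]
The local martingale again has an integrable supremum, because $(P,Q)$ is
of class $2\lambda$. With new variables $o_\eps$ of the same kind,
\[
\Big|\mathcal Q-\eps\,\E\int\langle\delta\bs,P\delta\bs\rangle\,d\theta\Big|
\le\eps\,\E\big[o_\eps(1+V_\zeta)\,[P,Q]_{2\lambda}\big]=o(\eps).
\]
Insert this in \eqref{exp}, divide by $\eps$, and use $J^\eps\ge J$.
\end{proof}

\subsection{The pointwise maximum principle}

Define the switching functions
\[
K^i_\theta=\varphi_i(\tau_\theta,X_\theta,\mu_{S_\theta})
+p_\theta\cdot G_i(\tau_\theta,X_\theta,\mu_{S_\theta}),\qquad i=1,\dots,m .
\]
For $\psi=b,\sigma,f$ write $\psi(a)=\psi(\tau_\theta,X_\theta,\mu_{S_\theta},a)$.
On $\{\dot\tau_\theta>0\}$ put
\begin{align*}
\mathcal H_\theta(r,a)={}&p_\theta\cdot b(a)+f(a)
+\dot\tau_\theta^{-1/2}\operatorname{tr}\big(z_\theta(r)^*\sigma(a)\big)\\
&+\tfrac12\operatorname{tr}\Big(\big(\sigma(a)-\sigma(u_\theta(r))\big)^*
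P_\theta\big(\sigma(a)-\sigma(u_\theta(r))\big)\Big).
\end{align*}

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T2},
\begin{equation}\label{min}
\mathcal H_\theta(r,u_\theta(r))=\min_{a\in U}\mathcal H_\theta(r,a),
\qquad d\mathbb P\,d\tau_\theta\,dr\text{-a.e.}
\end{equation}
In particular, for $j=1$ the measure $q_\theta$ is carried by the
minimizers of $a\mapsto p_\theta\cdot b(a)+f(a)$. Moreover, there is a
nonnegative c\`adl\`ag martingale $\nu$ such that, a.s.\ and for every $i$,
\begin{gather}
K^i_\theta+\nu_\theta\ge0\qquad\text{for all }\theta<\zeta,\label{sing1}\\
\int\one_{\{K^i_\theta+\nu_\theta>0\}}\,d\eta^i_\theta=0 .\label{sing2}
\end{gather}
If $F=\infty$, then $\nu=0$. If $F<\infty$, then
$\nu_\zeta(F-|\eta_\zeta|)=0$ a.s.
\end{theorem}

\begin{proof}
The integrand in \eqref{int} equals
\[
\dot\tau\int_0^1\big[\mathcal H(r,u'(r))-\mathcal H(r,u(r))\big]dr
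+K\cdot(\beta'-\beta).
\]
Take $\beta'=\beta$ and a measurable minimizer $u'$. This gives
\eqref{min}. From now on $u'=u$, so that
$\E\int K\cdot(\beta'-\beta)\,d\theta\ge0$. The process $K$ is c\`adl\`ag
with an integrable supremum. Let $e_i$ be the unit vectors of $\R^m$.

Suppose $F=\infty$, and let $\bar\theta<\infty$ be arbitrary. The choice
$\beta'=\beta+e_i\one_{\{K^i<0,\ \theta<\zeta\wedge\bar\theta\}}$ and
right-continuity give \eqref{sing1}. The choice
$\beta'=\beta\one_{\{\theta\ge\bar\theta\}}$ then gives \eqref{sing2}.

Suppose $F<\infty$. We obtain the multiplier from a Snell envelope, as in
\cite{Ba}. Let $\mathsf k_\theta=\one_{\{\theta<\zeta\}}\min_iK^i_\theta$
on $[0,1+F]$. For a stopping time $\vartheta$, let $i$ be the first index
that minimizes $K^i_\vartheta$, and take
\[
\beta'=(F/\delta)\,e_i\,\one_{[\vartheta,(\vartheta+\delta)\wedge\zeta)} .
\]
Letting $\delta\to0$ gives
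$\E\int K\cdot d\eta\le F\,\E\mathsf k_\vartheta$.

The Snell envelope $\mathcal R$ of $-\mathsf k$ is of class (D), and it is
nonnegative because $\mathsf k_{1+F}=0$. Let $\nu$ be the martingale in its
Doob--Meyer decomposition, with $\nu_0=\mathcal R_0$. Then
$\nu\ge\mathcal R\ge\max(-\mathsf k,0)$, which gives \eqref{sing1}. Since
$\E\nu_0=-\inf_\vartheta\E\mathsf k_\vartheta$ and
$\E\int\nu\,d|\eta|=\E[\nu_\zeta|\eta_\zeta|]$,
\[
\sum_i\E\int(K^i+\nu)\,d\eta^i+\E\big[\nu_\zeta(F-|\eta_\zeta|)\big]
=\E\int K\cdot d\eta+F\,\E\nu_0\le0 .
\]
Every term on the left is nonnegative, so every term vanishes.
\end{proof}

Conditions \eqref{sing1} and \eqref{sing2} are stated in particle time.
They therefore constrain the path of each jump and the order in which the
particles move. For the optimal control of Example \ref{E1}, integrating
\eqref{ad1} and taking $\nu=3-\xi$ gives
\[
K+\nu=\tau+|\bar\mu_S-\xi| .
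\]
This vanishes precisely when it is the particle's turn.

\begin{corollary}\label{C1}
Consider a strict or measure-valued control for \eqref{sde} with
$|\eta_T|\le F$ and $\E|\eta_T|<\infty$. Assume that its cost does not
exceed that of any regular control, and that one of the following holds.
\begin{enumerate}
\item[(a)] $\eta$ is continuous and $V_T$ satisfies \eqref{M}.
\item[(b)] $G$ and $\varphi$ depend only on $t$, and $\eta$ is
left-continuous with right limits.
\end{enumerate}
Then the control has a parametrization in normal form for which Theorems
\ref{T2} and \ref{T3} hold.
\end{corollary}

\begin{proof}
By Theorem \ref{T1} and Lemma \ref{L1}, it suffices to write the control as
an admissible relaxed singular control with the same cost. Case (a) was
noted after Definition \ref{D1}.

In case (b), let $\st$ be the continuous generalized inverse of
$t\mapsto(t+\E|\eta_t|)/(T+\E|\eta_T|)$. Put $\hat\eta_s=\eta_{\st(s)}$,
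except on a flat piece $\{\st=t\}$, where $\hat\eta$ interpolates linearly
between $\eta_t$ and $\eta_{t+}$. Then $\E|\hat\eta_s|$ is continuous, so
$\hat\eta$ has no fixed discontinuity. Fill its remaining jumps by
segments, parametrize the resulting graph by $\theta=s+|\hat\eta|$, and use
the filtration $\mathcal F_{\tau_\theta}$. Conditions (1) and (2) hold.
Since $G$ and $\varphi$ are constant during each jump, the state in
physical time and the cost are unchanged. Finally, $V=0$.
\end{proof}

\begin{remark}\label{R1}
In case (b), let $j=1$ and $F=\infty$, let the filtration be Brownian, and
let the law enter only through its mean. Choose $B$ so that
$dW_\tau=\sqrt{\dot\tau}\,dB(\one)$. Let $(\bar p,\bar z)$ solve the adjoint
equation (4.3.1) of \cite{Z}. Then $p=\bar p_\tau$ and
$z(r)=\sqrt{\dot\tau}\,\bar z_\tau$ solve \eqref{ad1} with $N=0$. Theorem
\ref{T3} thus reduces to the minimum condition and the two singular
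conditions of \cite[Theorem 4]{Z}.
\end{remark}

We close by showing that the exponent in \eqref{M} is sharp.

\begin{example}\label{E2}
Let $n=d=T=1$, $x_0=0$, $F=\infty$, $b=f=\varphi=0$, and
$G_1(x)=\lambda\tanh x$ with $\lambda>0$. Let $E$ be a function of
$W_{1/2}$ that has the exponential law of rate $j\lambda$. Put
$\eta^1_t=E\,(2t-1)^+$. Then $\E e^{\kappa V_T}<\infty$ exactly when
$\kappa<j\lambda$. In the normal form $\mathcal F_0$ is trivial and
$\dot\tau>0$ a.e.\ on $[0,\zeta)$.

For $j=1$, take $\sigma=0$, $m=2$, $G_2=1$ and $h(x)=\tanh x$. Every
control has $X\ge0$, and hence $J\ge0$. The control $(\eta^1,0)$ has $X=0$,
so it minimizes $J$ among all controls. For any solution of \eqref{ad1},
with no integrability required, $e^{\lambda V}p$ is a local martingale and
$p_\zeta=1$. Condition \eqref{sing1} for $i=2$ says that $p\ge0$. By
Fatou's lemma, $\E e^{\lambda E}\le p_0<\infty$, which is false.

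For $j=2$, take $m=1$, $U=\{0,1\}$, $\sigma=a$ and $h(x)=1-\cos x$. The
control $(u,\eta)=(0,\eta^1)$ has $X=0$ and $J=0$, so it is a minimizer.
Since $e^{\lambda E}\in L^{1+}$, the proof of Lemma \ref{L4} shows that
$(p,z)=0$ is the only solution of \eqref{ad1} of class $\lambda$. For any
solution of \eqref{ad2}, $e^{2\lambda V}P$ is a local martingale and
$P_\zeta=1$. Condition \eqref{min} and right-continuity give $P\ge0$. Hence
$\E e^{2\lambda E}\le P_0<\infty$, which is again false.

Thus, for both values of $j$, Theorem \ref{T3} fails if \eqref{M} is
replaced by the condition that $\E e^{\kappa V_\infty}<\infty$ for all
$\kappa<j\lambda$.
\end{example}

\begin{remark}
We have not settled the borderline case in which
$e^{j\lambda V_\infty}$ is integrable but not in $L^{1+}$. Existence of an
optimal control is proved only for finite fuel. Our variations keep $\st$
and $S$ fixed, and varying these clocks may give further necessary
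conditions.
\end{remark}

\end{document}
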